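\documentclass{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}

\newcommand{\cvp}{\overset{p}{\to}}
\newcommand{\cvd}{\overset{d}{\to}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\hth}{{\widehat{\bm\theta}}}
\newcommand{\sth}{{\bm\theta^*}}
\newcommand{\hmu}{\widehat{\bm\mu}}
\newcommand{\bphi}{\bm\varphi}
\newcommand{\bpsi}{\bm\psi}
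\newcommand{\SCAR}{\bm\Sigma^{\mathsf{CAR}}}
\newcommand{\SCR}{\bm\Sigma^{\mathsf{CR}}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Model-robust Asymptotic Normality\\[2pt]
for Seamless II/III Trials with Covariate Adaptive Randomization}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Inference in a seamless phase II/III trial with covariate-adaptive randomization rests on the joint limit law of the estimated arm means. Yi and Xia (2025) derived this law for $Z$-estimators with a possibly misspecified working model, through a chain of ten lemmas. We give a short proof from one lemma and the martingale central limit theorem. It needs no coupling, no empirical process theory and no limit law for the fitted parameter, and the covariance is read off from a single completely randomized patient. The proof also isolates an orthogonality property that the original argument uses but does not list as a hypothesis. An averaged form of this property suffices. We show that it cannot be dropped for arbitrary allocation rules, and that it is automatic for all four designs that Yi and Xia consider, including Pocock--Simon minimization.
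\end{quotation}

\section{Introduction}

A seamless phase II/III trial selects a treatment and confirms its effect under one protocol, and its final test combines one $p$-value from each stage \citep{bauer}. Under covariate-adaptive randomization (CAR) the assignments are dependent, and the stagewise $p$-values must allow for this. \citet{ma} made the correction for linear models, and \citet{yixia} extended it to general outcomes and working models. The main result of the latter paper, its Theorem~2, states that the estimated arm means are jointly asymptotically normal, with a covariance that separates the effect of covariate adjustment from that of the design. Our purpose is to prove this theorem more simply.

Earlier proofs of such results deal with the dependence in three ways. \citet{bugni} sort the patients by stratum and arm and replace them by independent copies. \citet{wang} build on this coupling to treat $M$-estimators under stratified and biased-coin designs. \citet{bannick} condition on the strata and assignments, and use empirical process theory to treat augmented estimators. Their results cover Pocock--Simon minimization only when the mean residual is the same in every stratum. The third way is to approximate the imbalances by martingales, as \citet{huzhang} do for minimization. Related inference results are given by \citet{liuhu} for linear models, and by \citet{zhaihu} for generalized linear working models without covariates.

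The proof of \citet{yixia} uses both the coupling and the martingale approximation. The coupling and Skorokhod's representation give a uniform law of large numbers. A martingale with four components gives the limit law of the score, and then of the fitted parameter. The martingale calculation is repeated for the arm means, and the resulting covariance is rearranged into the stated form.

We shorten this argument in three places, each time by comparison with complete randomization. First, one identity shows that sample averages are within $O_p(n^{-1/2})$ of their means under complete randomization. The uniform law follows by approximation with simple functions, as in the law of large numbers of \citet{mourier}. This replaces both the coupling and the empirical process theory. Second, we write the estimator in its well-known augmented form \citep{robins,guobasse,bannick}. The derivative of that form has mean zero, so only the rate of the fitted parameter is needed. Third, we do not compute the part of the limiting covariance that is common to all designs. We eliminate it by applying the same limit theorem to complete randomization, where the answer is the variance of one summand. The identity in the first step is standard in this field \citep[see][]{bugni}, and the index shift that turns its terms into martingale differences is taken from \citet{yixia}.

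One point in the statement needs care. The original proof treats the imbalance martingale as orthogonal to the sampling noise. This does not follow from the listed assumptions, and we give an allocation rule that satisfies them but violates the conclusion. We prove the theorem under a weaker, averaged form of the orthogonality. Separately from that proof, we verify the averaged form for every design considered by Yi and Xia, so that for those designs their theorem holds exactly as printed.

Section~\ref{sec:framework} describes the design and the estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:application} passes to treatment effects, Section~\ref{sec:example} gives the example, and Section~\ref{sec:discussion} concludes. The proofs are in the Supplementary Material. Numbered results of \citet{yixia} refer to the arXiv version of December 2025.

\subsection{Notation}

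There are $m=K+1$ arms, indexed by $k\in\{0,\dots,K\}$, and $\bm e_0,\dots,\bm e_K$ is the standard basis of $\mathbb R^m$. Strata are indexed by $s\in\{1,\dots,s_{\max}\}$. Sums over $k$ and $s$ run over these sets, and sums over $i$ run from $1$ to $n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and a dot for the Jacobian in $\bth$. An envelope of a family $f_\bth$ is a function that bounds $\|f_\bth\|$ for all the $\bth$ in question.

\section{One Stage of a Seamless Trial with CAR}\label{sec:framework}

\subsection{Covariate-adaptive randomization}\label{subsec:car}

Patient $i$ has covariates $\bm X_i$, potential outcomes $\bm Y_i=(Y_i(0),\dots,Y_i(K))^\top$, and a stratum $S_i$, which is the joint level of the discretized covariates used for allocation. The assigned arm is $A_i$, and $T_i^k=\I\{A_i=k\}$. The record of patient $i$, and the information available for assigning the next patient, are
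\[
O_i=(A_i,S_i,\bm X_i,Y_i(A_i)),\qquad \F_i=\sigma(O_1,\dots,O_i,S_{i+1}).
\]
As in \citet{yixia}, patients are independent, and $A_i$ is drawn at random with probabilities determined by $\F_{i-1}$. Thus, throughout,
\begin{equation}\label{eq:random}
\text{given $\F_{i-1}$ and $A_i$, the vector $(\bm X_i,\bm Y_i,S_{i+1})$ has the same law as given $S_i$ alone.}
\end{equation}
The within-stratum imbalances are
\[
D_n^k(s)=\sum_i\bigl(T_i^k-m^{-1}\bigr)\I\{S_i=s\}.
\]

Yi and Xia consider complete randomization (CR), stratified permuted blocks (STRPB), and the procedures of \citet{pocock} (PS) and \citet{huhu} (HH). The last two are \emph{weighted-imbalance procedures} in the following sense \citep{huzhang,huyezhang}. Let $\Lambda_j^k(s)$ be a fixed weighted average of the imbalances of arm $k$ after $j$ patients: overall, on each margin containing $s$, and within $s$. To assign patient $i$, rank the arms by increasing $\Lambda_{i-1}^k(S_i)$, break ties uniformly at random, and give the ranked arms fixed probabilities $p_1\ge\dots\ge p_m$, where $p_1>p_m>0$.

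Our reference point is one completely randomized patient. Let $(S,\bm X,\bm Y)$ be a generic patient, let $A$ be an independent, uniformly distributed arm, and put
\[
O=(A,S,\bm X,Y(A)),\qquad Pf=\E[f(O)],\qquad P_nf=\frac1n\sum_i f(O_i).
\]
The law $P$ does not depend on the design.

\subsection{Z-estimation}

The target is $\bm\mu=\E[\bm Y]$. Let $\bm h=(h^0,\dots,h^K)^\top$ be a working model with parameter $\bth\in\bm\Theta\subset\mathbb R^{m+q}$, and let $\bm\xi^k$ supply $q$ further estimating equations. Put
\[
\bpsi_\bth(O)=\begin{pmatrix}\{h^A(\bm X;\bth)-Y(A)\}\bm e_A\\ \bm\xi^A(Y(A),\bm X;\bth)\end{pmatrix}.
\]
The estimator $\hth$ solves $P_n\bpsi_\bth=\bm0$, at least approximately, and $\sth$ solves $P\bpsi_\bth=\bm0$. The arm means are estimated by
\[
\hmu=\frac1n\sum_i\bm h(\bm X_i;\hth).
\]
Let $\bm r=(r^0,\dots,r^K)^\top=\bm Y-\bm h(\bm X;\sth)$. The first $m$ coordinates of $P\bpsi_\sth=\bm0$ say that $\E[\bm r]=\bm0$.

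The augmented form of the estimator uses
\[
\bphi_\bth(O)=\bm h(\bm X;\bth)-\bm\mu+m\{Y(A)-h^A(\bm X;\bth)\}\bm e_A,\qquad \bphi=\bphi_\sth .
\]
Averaging over the $m$ values of $A$ cancels the working model:
\begin{equation}\label{eq:cancel}
\E[\bphi_\bth(O)\mid S,\bm X,\bm Y]=\bm Y-\bm\mu\qquad\text{for every }\bth.
\end{equation}

\section{Theoretical results}\label{sec:theory}

We begin with the assumptions of \citet{yixia}, and then state consistency, asymptotic normality and the special cases.

\begin{assumption}{1}[Data-generating process]\label{ass:data}\quad
\begin{enumerate}[leftmargin=*]
\item The vectors $(S_i,\bm X_i,\bm Y_i)$ are independent copies of $(S,\bm X,\bm Y)$, and $\bm X$ and $\bm Y$ have finite second moments.
\item Every stratum has probability $\pi_s=\mathbb P(S=s)>0$.
\item We can write $D_n^k(s)=\sum_iM_i^k(s)+d_n^k(s)$, where $\E[d_n^k(s)^2]=o(n)$ and the $M_i^k(s)$ are uniformly bounded martingale differences for $(\F_i)$. For a constant array $\SCAR$,
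\[
\frac1n\sum_i\E[M_i^k(s)M_i^{k'}(s')\mid\F_{i-1}]\cvp\SCAR_{kk'}(s,s').
\]
\end{enumerate}
\end{assumption}

Under CR, part 3 holds with $M_i^k(s)=(T_i^k-m^{-1})\I\{S_i=s\}$ and $d_n^k(s)=0$, and the limit is
\[
\SCR_{kk'}(s,s')=\pi_s\I\{s=s'\}\bigl(m^{-1}\I\{k=k'\}-m^{-2}\bigr).
\]
The usual regularity conditions on $\bpsi$ form Assumption~\ref{ass:Z} in the Supplementary Material.

\begin{proposition}[Consistency and linearity]\label{prop:linear}
Under Assumptions \ref{ass:data} and \ref{ass:Z},
\[
\hth-\sth=O_p(n^{-1/2}),\qquad \hmu-\bm\mu=P_n\bphi+o_p(n^{-1/2})=O_p(n^{-1/2}).
\]
\end{proposition}

Define $\bm b(s)=\E[\bm Y-\bm\mu\mid S=s]$ and $\bm L(s,k)=\E[r^k\mid S=s]\,\bm e_k$. For an array $\bm\Sigma$, put
\[
\bm Q(\bm\Sigma)=m^2\sum_{k,k'}\sum_{s,s'}\bm\Sigma_{kk'}(s,s')\bm L(s,k)\bm L(s',k')^\top .
\]
The fluctuations of $P_n\bphi$ come from sampling and from imbalance, with respective increments
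\begin{equation}\label{eq:increments}
\bm\eta_i=\bphi(O_i)-\E[\bphi(O_i)\mid A_i,S_i]+\bm b(S_{i+1}),\qquad
\bm\zeta_i=m\sum_{k,s}M_i^k(s)\bm L(s,k).
\end{equation}
Their averaged cross term is
\[
\bm C_n=\frac1n\sum_i\E[\bm\eta_i\bm\zeta_i^\top+\bm\zeta_i\bm\eta_i^\top\mid\F_{i-1}].
\]

\begin{theorem}[Asymptotic normality of $\hmu$]\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:Z}, if $\bm C_n\cvp\bm0$, then
\begin{equation}\label{eq:clt}
\sqrt n(\hmu-\bm\mu)\cvd N(\bm0,\bm\Gamma),\qquad
\bm\Gamma=\bm\Gamma_{\mathsf{base}}-\bm\Gamma_{\mathsf{adj}}-\bm\Gamma_{\mathsf{CAR,adj}},
\end{equation}
where
\begin{align*}
\bm\Gamma_{\mathsf{base}}&=m\diag\{\Var[Y(k)]\}_{k=0}^K,\\
\bm\Gamma_{\mathsf{adj}}&=m\diag\{\Var[Y(k)]-\Var[r^k]\}_{k=0}^K+\Var[\bm r]-\Var[\bm Y],\\
\bm\Gamma_{\mathsf{CAR,adj}}&=\bm Q(\SCR)-\bm Q(\SCAR).
\end{align*}
More generally, if $\bm C_n\cvp\bm C$ for a constant matrix $\bm C$, the limit is $N(\bm0,\bm\Gamma+\bm C)$.
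\end{theorem}

\begin{corollary}[Special cases]\label{cor:cases}
Assumptions \ref{ass:data} and \ref{ass:Z} alone imply \eqref{eq:clt} in each of the following cases.
\begin{enumerate}
\item Each $M_i^k(s)$ is determined by $\F_{i-1}$ and $A_i$, as under CR.
\item $\SCAR=\bm0$, as under STRPB.
\item The design is a weighted-imbalance procedure, such as PS or HH.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rmk:cross}
Conclusion \eqref{eq:clt} is Theorem~2 of \citet{yixia}. Their statement does not mention $\bm C_n$, but their argument takes each of its summands to be zero. In the proof of their Lemma~5, which they reuse for $\hmu$ in Lemma~10, the increment $\Delta G_{i,4}$ is asserted to be conditionally orthogonal to $\Delta G_{i,1}$, $\Delta G_{i,2}$ and $\Delta G_{i,3}$. The former corresponds to $\bm\zeta_i$, and the sum of the latter three to $\bm\eta_i$. Theorem~\ref{thm:main} therefore asks for less than their proof uses. The orthogonality is not automatic, because $M_i^k(s)$ may depend on $S_{i+1}$; see Section~\ref{sec:example}. For two-arm minimization, \citet[Lemma~2.4]{zhao} used the symmetry between arms to show that the imbalances are asymptotically independent of the stratum counts. Case 3 rests on the same symmetry.
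\end{remark}

\section{Application to treatment effects}\label{sec:application}

Let $g$ be differentiable at $\mu_0,\dots,\mu_K$. For $k=1,\dots,K$, put $\delta_k=g(\mu_k)-g(\mu_0)$ and $\widehat\delta_k=g(\widehat\mu_k)-g(\widehat\mu_0)$. Whenever \eqref{eq:clt} holds, the delta method gives
\[
\sqrt n(\widehat{\bm\delta}-\bm\delta)\cvd N(\bm0,\bm G\bm\Gamma\bm G^\top),
\]
where row $k$ of $\bm G$ is $g'(\mu_k)\bm e_k^\top-g'(\mu_0)\bm e_0^\top$. This recovers Theorem~4 of \citet{yixia}. Taking $g$ to be the logarithm, the logit or the identity gives the log relative risk, the log odds ratio or the average treatment effect.

\section{A hypothetical trial with a nonzero cross term}\label{sec:example}

We show that Assumptions \ref{ass:data} and \ref{ass:Z} do not imply \eqref{eq:clt} for an arbitrary allocation rule. Take two arms and two equally likely strata, labelled $\pm1$, with $Y(0)=0$ and $Y(1)=S$. Use the unadjusted model $h^k=\theta_k$ with $q=0$ and $\bm\Theta=[-1,1]^2$. Then $\hmu$ is the vector of sample means in the arms, and Assumption~\ref{ass:Z} holds with $\sth=\bm0$.

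Fix $0<\rho<1$ and set $S_0=0$. Favour arm 1 when the patient is in the same stratum as the previous one, and arm 0 otherwise:
\[
\mathbb P(A_i=1\mid\F_{i-1})=\tfrac12(1+\rho S_{i-1}S_i).
\]
Given $\F_{i-1}$, the variable $u_i=2A_i-1-\rho S_{i-1}S_i$ has mean zero and, for $i\ge2$, variance $1-\rho^2$. Define the bounded martingale differences
\[
M_i^1(s)=-M_i^0(s)=\tfrac12\I\{S_i=s\}(u_i+\rho S_iS_{i+1}).
\]
The remainder
\[
d_n^1(s)=-d_n^0(s)=\frac\rho4\sum_i(S_i+s)(S_{i-1}-S_{i+1})
\]
telescopes, so it is bounded. For $i\ge2$ we have $\E[M_i^1(s)M_i^1(s')\mid\F_{i-1}]=\frac14\I\{S_i=s=s'\}$, just as under CR. Thus Assumption~\ref{ass:data} holds with $\SCAR=\SCR$, and $\bm\Gamma=\diag\{0,2\}$.

On the other hand, $\bm\eta_i=S_{i+1}\bm e_1$ and $\bm\zeta_i=(S_iu_i+\rho S_{i+1})\bm e_1$, so $\bm C_n=2\rho\,\bm e_1\bm e_1^\top$. By Theorem~\ref{thm:main}, the limiting variance of $\sqrt n(\widehat\mu_1-\widehat\mu_0)$ is $2+2\rho$, whereas \eqref{eq:clt} would give $2$.

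\section{Discussion}\label{sec:discussion}

The proof separates the two ways in which the design matters. Consistency and linearity use only \eqref{eq:random} and the bound $\E[D_n^k(s)^2]=O(n)$. The limit law depends on the design only through $\SCAR$ and the cross term. For a new allocation rule, the cross term should therefore be checked along with Assumption~\ref{ass:data}.

Like \citet{yixia}, we take Assumption~\ref{ass:data} as a hypothesis on the design. We have not revisited their bootstrap estimator of $\SCAR$ or the combination of the two stages.

\section*{Supplementary Material}
Assumption~\ref{ass:Z} and the proofs of the results in Section~\ref{sec:theory} follow the references.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Assumptions}

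\begin{assumption}{S2}[Regularity of the estimating equation]\label{ass:Z}\quad
\begin{enumerate}[leftmargin=*,nosep]
\item $\bm\Theta$ is compact.
\item The map $\bth\mapsto P\bpsi_\bth$ has a unique zero $\sth$, which is interior to $\bm\Theta$, and $P\dot{\bpsi}_\sth$ is invertible.
\item $\sup_\bth P\|\bpsi_\bth\|^2<\infty$ and $P\|\dot{\bpsi}_\sth\|^2<\infty$.
\item The function $\bpsi_\bth$ is twice continuously differentiable in $\bth$ and has a $P$-integrable envelope on $\bm\Theta$. Its second derivatives have such an envelope near $\sth$.
\item $P_n\bpsi_\hth=o_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

\citet{yixia} state parts 3 and 4 arm by arm, which is equivalent because $P$ is an average over the arms. They impose part 5 on the sum $nP_n\bpsi_\hth$, which is stronger.

\section{Proof of Theoretical Results}

For a function $f$ of the record, let $\bar f(k,s)=\E[f(O)\mid A=k,S=s]$ and $\tilde f(s)=m^{-1}\sum_k\bar f(k,s)=\E[f(O)\mid S=s]$. The definition of $D_n^k(s)$ gives
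\begin{equation}\label{eq:identity}
\sum_i f(O_i)=\sum_i\{f(O_i)-\bar f(A_i,S_i)\}+\sum_i\tilde f(S_i)+\sum_{k,s}D_n^k(s)\bar f(k,s).
\end{equation}

\subsection{Proof of Proposition \ref{prop:linear}}

\subsubsection{Lemma}

\begin{lemma}\label{lem:lln}
Let Assumption~\ref{ass:data} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $P\|f\|^2<\infty$, then $\E\|P_nf-Pf\|^2=O(n^{-1})$.
\item If $f_\bth$ is continuous in $\bth$ on a compact set $B$ and has a $P$-integrable envelope there, then $\sup_{\bth\in B}\|P_nf_\bth-Pf_\bth\|\cvp0$.
\end{enumerate}
\end{lemma}

\subsubsection{Main proof of Proposition \ref{prop:linear}}

\begin{proof}
By dominated convergence, $\bth\mapsto P\bpsi_\bth$ is continuous. Its value at $\hth$ is $o_p(1)$, by Lemma~\ref{lem:lln}(b) and Assumption~\ref{ass:Z}.5. Since $\sth$ is its only zero on the compact set $\bm\Theta$, we get $\hth\cvp\sth$.

By parts 3 and 4 of Assumption~\ref{ass:Z}, $\dot{\bpsi}_\bth$ has an integrable envelope on a closed ball around $\sth$. On the event $A=k$, which has probability $1/m$, the difference $h^k(\bm X;\bth)-Y(k)$ is a coordinate of $\bpsi_\bth$. Hence $\dot{\bphi}_\bth$ also has an integrable envelope on that ball, and $P\|\bphi\|^2<\infty$. Let $f$ stand for either of the families $\bpsi_\bth$ and $\bphi_\bth$. On the ball, $P_n\dot f_\bth$ converges uniformly in probability to the continuous function $P\dot f_\bth$, by Lemma~\ref{lem:lln}(b). Integrating along the segment from $\sth$ to $\hth$ gives
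\begin{equation}\label{eq:expand}
P_nf_\hth-P_nf_\sth=\{P\dot f_\sth+o_p(1)\}(\hth-\sth).
\end{equation}

For $f_\bth=\bpsi_\bth$, the left side is $O_p(n^{-1/2})$ by Assumption~\ref{ass:Z}.5 and Lemma~\ref{lem:lln}(a). As $P\dot{\bpsi}_\sth$ is invertible, $\hth-\sth=O_p(n^{-1/2})$.

For $f_\bth=\bphi_\bth$, differentiating the finite average \eqref{eq:cancel} shows that $P\dot{\bphi}_\sth=\bm0$. So \eqref{eq:expand} gives $P_n\bphi_\hth=P_n\bphi+o_p(n^{-1/2})$. By the definitions, $\hmu-\bm\mu-P_n\bphi_\hth$ consists of the first $m$ coordinates of $mP_n\bpsi_\hth$, and is therefore $o_p(n^{-1/2})$. Finally, $P\bphi=\bm0$ by \eqref{eq:cancel}, so $P_n\bphi=O_p(n^{-1/2})$ by Lemma~\ref{lem:lln}(a).
\end{proof}

\subsubsection{Proof of the lemma}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
(a) Consider the three sums on the right of \eqref{eq:identity}. By \eqref{eq:random}, the terms of the first are martingale differences, with second moments at most $\max_{k,s}\E[\|f(O)\|^2\mid A=k,S=s]<\infty$. The terms of the second are bounded and i.i.d.\ with mean $Pf$. In the third, $\E[D_n^k(s)^2]=O(n)$ by Assumption~\ref{ass:data}.3. Thus $n(P_nf-Pf)$ has second moment $O(n)$.

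(b) Regard $F(o)=(\bth\mapsto f_\bth(o))$ as an element of the separable space of continuous functions on $B$, with the supremum norm $\|\cdot\|_\infty$. Choose a dense sequence $a_1=0,a_2,\dots$ in this space. Let $F_J(o)$ be the first of $a_1,\dots,a_J$ that is nearest to $F(o)$. The error $\Delta_J=\|F-F_J\|_\infty$ is at most $\|F\|_\infty$ and decreases to zero, so $P\Delta_J\to0$. Since $O_i$ is one of the $m$ records $(k,S_i,\bm X_i,Y_i(k))$, we have $\E[\Delta_J(O_i)]\le mP\Delta_J$. Therefore
\[
\E\|P_nF-PF\|_\infty\le(m+1)P\Delta_J+\sum_{j\le J}\|a_j\|_\infty\,\E\bigl|(P_n-P)\I\{F_J=a_j\}\bigr|.
\]
Let $n\to\infty$, using (a), and then let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:cases}}

We use the martingale central limit theorem in the following form. If $\bm W_i$ are martingale differences for $(\F_i)$, the $\|\bm W_i\|^2$ are uniformly integrable, and $n^{-1}\sum_i\E[\bm W_i\bm W_i^\top\mid\F_{i-1}]\cvp\bm V$ for a constant matrix $\bm V$, then $n^{-1/2}\sum_i\bm W_i\cvd N(\bm0,\bm V)$. This follows from Corollary~3.1 of \citet{hall} and the Cram\'er--Wold device, since uniform integrability implies the Lindeberg condition.

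\subsubsection{Main proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose that $\bm C_n\cvp\bm C$. By Proposition~\ref{prop:linear}, it suffices to find the limit of $\sqrt nP_n\bphi$.

\emph{Step 1: normality.}
Apply \eqref{eq:identity} with $f=\bphi$. Here $\tilde f=\bm b$ by \eqref{eq:cancel}. Also, $\bar f(k,s)$ equals $m\bm L(s,k)$ plus a function of $s$ alone, which drops out of the last sum because $\sum_kD_n^k(s)=0$. With the increments \eqref{eq:increments}, the identity becomes
\[
\sum_i\bphi(O_i)=\sum_i(\bm\eta_i+\bm\zeta_i)+\Bigl\{\bm b(S_1)-\bm b(S_{n+1})+m\sum_{k,s}d_n^k(s)\bm L(s,k)\Bigr\},
\]
and the term in braces is $o_p(\sqrt n)$.

The vector $\bm\eta_i$ is $\F_i$-measurable. By \eqref{eq:random}, its law given $\F_{i-1}$ and $A_i$ is one of finitely many centred, square-integrable laws, selected by $(A_i,S_i)$. These laws do not depend on the design. Denote their covariance matrices by $\bm\omega(k,s)$. As the $\bm\zeta_i$ are bounded martingale differences, the $\bm\eta_i+\bm\zeta_i$ are martingale differences whose squared norms are uniformly integrable. Moreover,
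\[
\frac1n\sum_i\E[\bm\eta_i\bm\eta_i^\top\mid\F_{i-1}]
=\frac1n\sum_i\E[\bm\omega(A_i,S_i)\mid\F_{i-1}]
=P_n\bm\omega+o_p(1)\cvp P\bm\omega .
\]
Here the $o_p(1)$ is an average of bounded martingale differences, and the limit is given by Lemma~\ref{lem:lln}(a). The corresponding average for $\bm\zeta_i\bm\zeta_i^\top$ tends to $\bm Q(\SCAR)$ by Assumption~\ref{ass:data}.3. The martingale central limit theorem yields
\begin{equation}\label{eq:generic}
\sqrt nP_n\bphi\cvd N\bigl(\bm0,\;P\bm\omega+\bm Q(\SCAR)+\bm C\bigr).
\end{equation}

\emph{Step 2: the covariance.}
Step 1 applies to CR as well, with the same $\bphi$, $\bm\omega$ and $\bm Q$. Under CR, $\bm\zeta_i$ is a function of $(A_i,S_i)$, so $\bm C_n=\bm0$. The $O_i$ are then i.i.d.\ copies of $O$, and comparison of \eqref{eq:generic} with the classical central limit theorem gives
\[
P\bm\omega+\bm Q(\SCR)=\Var[\bphi(O)].
\]
For the given design, the covariance in \eqref{eq:generic} is therefore $\Var[\bphi(O)]-\bm\Gamma_{\mathsf{CAR,adj}}+\bm C$.

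Given $(S,\bm X,\bm Y)$, the vector $\bphi(O)$ has mean $\bm Y-\bm\mu$, and its only random part, $mr^A\bm e_A$, has covariance $m\diag\{(r^k)^2\}-\bm r\bm r^\top$. Since $\E[\bm r]=\bm0$, the law of total variance gives
\[
\Var[\bphi(O)]=\Var[\bm Y]+m\diag\{\Var[r^k]\}-\Var[\bm r]=\bm\Gamma_{\mathsf{base}}-\bm\Gamma_{\mathsf{adj}}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:cases}}

The proof of Theorem~\ref{thm:main} is complete. What remains is to verify, in averaged form, the orthogonality that the original argument asserts (Remark~\ref{rmk:cross}). For case 3 we use one known fact. Under a weighted-imbalance procedure, the array $\bm\Lambda_j=(\Lambda_j^k(s))$, which starts at $\bm\Lambda_0=\bm0$, is a positive recurrent Markov chain (\citealp[Theorems 3.1 and 4.1]{huzhang}; see also \citealp{huyezhang}). In particular, its return time $\tau$ to $\bm0$ has finite mean.

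\begin{proof}
We show that $\bm C_n\cvp\bm0$. In case 1, $\bm C_n=\bm0$ because $\E[\bm\eta_i\mid\F_{i-1},A_i]=\bm0$. In case 2, $n^{-1}\sum_i\E[\|\bm\zeta_i\|^2\mid\F_{i-1}]\cvp0$ while $\E[\|\bm\eta_i\|^2\mid\F_{i-1}]$ is bounded, so the Cauchy--Schwarz inequality applies. STRPB falls under case 2 because its imbalances are bounded.

For case 3, fix $k$, $s$ and a coordinate $\eta_i$ of $\bm\eta_i$, and omit $k$ and $s$ from the notation. The variables $c_i=\E[M_i\eta_i\mid\F_{i-1}]$ satisfy $|c_i|\le c$ for a constant $c$. Put
\[
U_j=\sum_{j<t\le n}c_t,\qquad H_j=\sum_{j<t\le n}\eta_t ,
\]
with empty sums equal to zero. It suffices to prove that $\E[U_0^2]=o(n^2)$.

Let $j\le n$, and let $Z$ be $\F_j$-measurable, with $|Z|\le c$ and $Z=0$ unless $\bm\Lambda_j=\bm0$. By orthogonality of martingale differences,
\begin{equation}\label{eq:restart}
\E[ZU_j]=\E[Z(D_n-D_j)H_j]-\E[Z(d_n-d_j)H_j].
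\end{equation}
We claim that the first term on the right vanishes. The procedure sees the patients only through their strata, so conditioning on $\F_j$, all strata and all assignments replaces $\bm\eta_t$ by $\bm b(S_{t+1})$ for $t>j$. Now condition on $\F_j$ and all strata only. When $\bm\Lambda_j=\bm0$, the conditional law of the later assignments is invariant under relabelling of the arms. Hence $D_n-D_j$ has conditional mean zero, which proves the claim. For the second term, $\max_{j\le n}\E[d_j^2]=o(n)$ and $\max_{j\le n}\E[H_j^2]=O(n)$. By the Cauchy--Schwarz inequality, $|\E[ZU_j]|\le\kappa_n$ for a sequence $\kappa_n=o(n)$ that depends on neither $j$ nor $Z$.

Fix an integer $\ell\ge1$, and let $\nu_i=\min\{j\ge i:\bm\Lambda_j=\bm0\}$. Splitting according to the last visit to $\bm0$ before time $i\ge1$ gives
\[
\mathbb P(\nu_i>i+\ell)\le\varepsilon_\ell:=\sum_{t>\ell}\mathbb P(\tau>t).
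\]
For $i\le j\le i+\ell$ we have $|U_i-U_j|\le c\ell$. Taking $Z=c_i\I\{\nu_i=j\}$ for each such $j$, and recalling that $U_j=0$ for $j>n$, we obtain
\[
|\E[c_iU_i]|\le(\ell+1)\kappa_n+c^2\ell+c^2n\varepsilon_\ell .
\]
Since $U_0^2=\sum_ic_i^2+2\sum_ic_iU_i$, it follows that $\limsup_n n^{-2}\E[U_0^2]\le2c^2\varepsilon_\ell$. This bound tends to zero as $\ell\to\infty$, because $\E[\tau]<\infty$.
\end{proof}

\end{document}
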